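# The Price of Hidden Copying

Claude

*Autonomous unpublished manuscript*

### How a Branching Cascade of Duplicates Masks Pooled Evidence

## Abstract

Searchers who copy one another produce more reports than independent clues. In the discovery benchmark of Nakajima (2026a), $N$ searchers report on $M$ boxes with accuracy $p$, and all copiers repeat a single cue. We allow arbitrary hidden cliques, with copies forming a fraction $c\in(0,1)$ of the reports, and ask what a pooled planner can still find.

In the sparse-evidence limit $N/M\to\alpha<1$, $Np\to\lambda>\alpha$, the single cue is the best case. The shape of copying affects discovery with $\ell N$ actions exactly when $\ell$ is below an explicit threshold. We determine the worst-case frontier under one inequality on the parameters. It always holds when $\alpha=0$, and it holds for $c\ge1/3$ in the benchmark's canonical scaling. The worst clique sizes follow a truncated branching cascade. The same inequality is necessary and sufficient for a simple law at budgets $o(N)$: each action is worth, in the worst case, the chance that a random duplicate report is correct.

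In an example with $c=0.1$, two actions reach discovery $0.537$ under a single cue, while a cascade forces at least $0.046N$ actions. Abundant evidence is no remedy. Whenever $N\le M$ and $Np\ge1/c$, some structure with at most $cN$ copies holds every $L$-action protocol to discovery at most $60Lp/c$.

## 1 Introduction

Pooling helps a search because independent clues agree on the target more often than they agree on a mistake. Copying also produces agreement. A planner who cannot trace reports to their sources must therefore decide which agreements to believe.

Nakajima (2026a) studies this problem with one latent common cue. There, copying reduces the number of independent channels but does little further damage to the planner. On the grid computed in that paper, ranking boxes by raw report count already matches Bayesian ranking at three actions. Several common sources or cliques are listed as an extension.

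This paper determines how far those conclusions extend. We fix the number of independent channels and let the clique sizes be arbitrary. There are four results.

First, we locate the budgets at which the channel count is all that matters (Theorem 1). In the sparse-evidence limit, private discovery, the planner gain and the recovery budget are the same for every copying structure. So is the planner's frontier above an explicit threshold. At every smaller proportional budget, some structure does strictly worse than the common cue.

Second, we compute the worst-case frontier and construct a structure that attains it (Theorem 2). This requires a *masking condition* on the parameters, which is automatic when boxes greatly outnumber searchers. The worst structure makes false cliques as large as sums of other cliques, so that they resemble a target named by several sources. These decoys can themselves name the target, so larger decoys are needed in turn. The result is a branching process.

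Third, we price a small action budget (Theorem 3). Exactly when the masking condition holds, the worst-case value of one action is asymptotic to

$$
\frac{\text{expected number of redundant correct reports}}{\text{expected number of redundant reports}}.
$$

A planner obtains this value by following a uniformly random duplicate report. The numerator is the quantity in the redundancy identity of Nakajima (2026a). There it measures waste. Here it measures what pooling can guarantee.

Fourth, we give a finite bound for abundant evidence (Theorem 4). With independent clues and $N$ proportional to $M$, plurality finds the target once $Np/\log M\to\infty$. With any fixed copying rate, $N\le M$ and $Np\ge1/c$, some structure defeats every one-action rule as $p\to0$.

The tools have precedents. Tree series solve the convolution inequality $f\ge f*f$ (Carlen et al., 2021), and following a random report is optimal in a binary voting model with adversarial correlation (Arieli et al., 2025). Our contribution is the extremal problem with a fixed number of copies, its solution, and the discovery bounds that follow. Section 7 gives the comparisons.

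## 2 The hidden-clique benchmark

The target $\theta$ is uniform on $M$ boxes. A clue names $\theta$ with probability $p\in(1/M,1)$ and names each other box with probability $q=(1-p)/(M-1)$. Note that $q<1/M$.

### 2.1 Copying structures

**Definition 1 (Copying structure).** A copying structure is a probability law on lists of positive integers that sum to $N$. A list is drawn independently of $\theta$, and the searchers are divided uniformly at random into cliques of the listed sizes. Each clique receives one clue, independently given $\theta$, and all its members report that clue.

Let $K$ be the number of cliques, so that $N-K$ reports are copies. The common-cue model has at most one clique with several members.

The planner knows the law but not the realized cliques. Searcher labels carry no information, so the planner effectively observes the report counts $C_1,\dots,C_M$. Let $V_L$ be the largest probability of discovery with $L$ actions. Keeping a random $L$ of $L'$ chosen boxes gives

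$$
V_L\ge (L/L')\,V_{L'}\qquad(L\le L'). \tag{1}
$$

### 2.2 The sparse-evidence limit

Fix a sequence of environments with $N\to\infty$ and

$$
N/M\to\alpha\in[0,1),\qquad Np\to\lambda\in(\alpha,\infty).
$$

Then $Nq\to\alpha$. The canonical scaling of Nakajima (2026a) is $\alpha=1/2$, $\lambda=1.875$. The case $\alpha=0$ describes a wide search space.

Fix $c\in(0,1)$ and put $s=1-c$. A sequence of structures has *copying rate* $c$ if $K/N\to s$ in probability. For $0<\ell\le1$, define the worst and best frontiers

$$
\underline V(\ell)=\inf\,\liminf_N V_{\lfloor \ell N\rfloor},\qquad
\overline V(\ell)=\sup\,\limsup_N V_{\lfloor \ell N\rfloor},
$$

where the infimum and supremum range over sequences of rate $c$.

In the limit, $j$ cliques name the target with probability $g_j$, and about $f_jN$ false boxes are named by $j$ cliques, where

$$
g_j=e^{-\lambda s}\frac{(\lambda s)^j}{j!},\qquad
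f_j=e^{-\alpha s}\frac{\alpha^{j-1}s^j}{j!}.
$$

When $\alpha=0$, read $f_0=\infty$, $f_1=s$ and $f_j=0$ for $j\ge2$. The ratios

$$
\psi_j=g_j/f_j=\lambda(\lambda/\alpha)^{j-1}e^{-(\lambda-\alpha)s}
$$

increase with $j$. When $\alpha=0$, they are $\psi_0=0$, $\psi_1=\lambda e^{-\lambda s}$ and $\psi_j=\infty$ for $j\ge2$.

Private discovery and the number of named boxes per searcher converge to

$$
G=\sum_{j\ge1}g_j=1-e^{-\lambda s},\qquad
D=\sum_{j\ge1}f_j=\frac{1-e^{-\alpha s}}{\alpha},
$$

with $D=s$ when $\alpha=0$. We also use $\sum_{j\ge1}jg_j=\lambda s$ and $\sum_{j\ge1}jf_j=s$.

### 2.3 Reduction to clique-size laws

Let $\mathcal W$ be the set of probability laws on $\{1,2,\dots\}$ with mean at most $1/s$. It is compact under pointwise convergence. A clique-size law $W$ converts source counts into report counts:

$$
g^W=\sum_{j\ge0}g_jW^{*j},\qquad f^W=\sum_{j\ge0}f_jW^{*j}.
$$

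At count zero, $g^W_0=g_0$ and $f^W_0=f_0$.

A planner who opens a fraction $\phi_x$ of the boxes with count $x$ can attain

$$
\Phi_W(\ell)=\max\Bigl\{\sum_x\phi_xg^W_x:\ 0\le\phi_x\le1,\ \sum_x\phi_xf^W_x\le\ell\Bigr\},
$$

with $\phi_0=0$ when $\alpha=0$. Neyman–Pearson duality gives

$$
\Phi_W(\ell)=\min_{R\ge\psi_0}\{R\ell+H_W(R)\},\qquad
H_W(R)=\sum_{x\ge1}(g_x^W-Rf_x^W)^+. \tag{2}
$$

Every positive count has ratio $g^W_x/f^W_x\ge\psi_1$. Thus $H_W(R)=G-RD$ for $R\le\psi_1$. When $\ell\le D$, we may take $\phi_0=0$ and restrict (2) to $R\ge\psi_1$.

Define $h(R)=\min_{W\in\mathcal W}H_W(R)$. The minimum exists because $H_W(R)$ is lower semicontinuous in $W$, by Fatou's lemma. The function $h$ is nonincreasing and $D$-Lipschitz.

**Proposition 1 (Reduction).** *Let $0<\ell\le1$, and let $\delta_1$ be the point mass at one.*

1. *$\overline V(\ell)=\Phi_{\delta_1}(\ell)$. The common cue attains this value, and a planner who is told the cliques cannot exceed it.*
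2. *Each $W\in\mathcal W$ yields a sequence of rate $c$ with $\limsup V_{\lfloor\ell N\rfloor}\le\Phi_W(\ell)$. Moreover,*
$$
\underline V(\ell)=\min_{W\in\mathcal W}\Phi_W(\ell)=\min_{R\ge\psi_0}\{R\ell+h(R)\}. \tag{3}
$$
3. *For each $\varepsilon>0$, one protocol depending only on $(\alpha,\lambda,c,\ell,\varepsilon)$ has limiting discovery at least $\underline V(\ell)-\varepsilon$ under every sequence of rate $c$.*

The proof is in Appendix A. By part 3, $\underline V$ is a minimax value. The worst case is the same whether or not the planner knows the copying law.

## 3 When the shape of copying matters

**Theorem 1 (Invariance threshold).** *Let*

$$
\ell_0=D-e^{-\alpha s}(1-2c)^+.
$$

*For $0<\ell\le1$, we have $\underline V(\ell)=\overline V(\ell)$ if and only if $\ell\ge\ell_0$. The common value is $G-\psi_1(D-\ell)$ on $[\ell_0,D]$ and $G+\psi_0(\ell-D)$ on $[D,1]$.*

*Proof.* For $\ell\ge D$, the optimum opens all positive counts and spends the remaining budget on count zero. Its value does not depend on $W$.

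Every $W\in\mathcal W$ has mean at least $2-W_1$, so $W_1\ge(2-1/s)^+$. Hence $f_1^W=f_1W_1\ge D-\ell_0$. For $\ell\in[\ell_0,D]$, the planner can therefore meet the budget by dropping only boxes of count one. This gives $G-\psi_1(D-\ell)$, which is optimal by (2) at $R=\psi_1$.

Now let $\ell<\ell_0$. Choose $W\in\mathcal W$ with full support and $D-f_1W_1>\ell$. To do so, take $W_1$ slightly above $(2-1/s)^+$, put almost all remaining mass on two, and add a small geometric tail.

Let $R\ge\psi_1$ attain (2) for $\delta_1$. Let $\phi$ be optimal for $W$ with $\phi_0=0$, and put $\bar\phi_j=\sum_x\phi_xW^{*j}_x$. Then

$$
\Phi_W(\ell)\le R\ell+\sum_{j\ge1}(g_j-Rf_j)\bar\phi_j
\le R\ell+H_{\delta_1}(R)=\Phi_{\delta_1}(\ell).
$$

Suppose equality holds. If $R>\psi_1$, then $\bar\phi_1=0$. Full support forces $\phi=0$, contradicting $\Phi_{\delta_1}(\ell)>0$. If $R=\psi_1$, then $\bar\phi_2=1$, so $\phi_x=1$ for every $x\ge2$. This costs at least $D-f_1W_1>\ell$. Both cases are impossible, so $\Phi_W(\ell)<\Phi_{\delta_1}(\ell)$. ∎

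Every structure thus has limiting planner gain $\psi_0(1-D)$ at $N$ actions. Every limiting frontier first reaches private discovery at $\ell=D$. In a wide search space, the threshold is $\ell_0=\min\{c,1-c\}$.

A finite argument shows why one common cue is benign.

**Proposition 2 (One action per clique).** *Suppose at most $k$ cliques have several members. Opening the $L+k$ boxes with the highest counts, with uniform tie-breaking, does at least as well as any $L$-action protocol that is told the cliques.*

*Proof.* The informed protocol optimally ranks boxes by the number $J_b$ of cliques naming them. Use the same tie-breaking order for both rankings. At most $k$ boxes have $C_b\ne J_b$. If any other box $b'$ precedes $b$ by count, then $J_{b'}=C_{b'}\ge C_b\ge J_b$, and $b'$ also precedes $b$ in the informed ranking. No box therefore falls more than $k$ places. ∎

## 4 The worst-case frontier

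Define the *duplicate yield*

$$
R^*=\frac{\lambda-G}{1-D}.
$$

In the limit, $\lambda-G$ is the expected number of correct reports beyond the first, and $(1-D)N$ is the number of reports that repeat an earlier one. Since $(1-e^{-ts})/t$ decreases in $t$, we have $G<\lambda D$. Hence $R^*>\lambda>\psi_1$.

**Definition 2 (Masking condition).** The masking condition is $R^*\le\psi_2$.

The condition always holds when $\alpha=0$. For $\alpha>0$, the ratio $\psi_2$ strictly decreases in $s$, while

$$
\frac{\partial R^*}{\partial s}=\frac{R^*e^{-\alpha s}-\lambda e^{-\lambda s}}{1-D}>0.
$$

More copying therefore preserves the condition. In the canonical scaling, $c=1/3$ gives $R^*\approx2.682$ and $\psi_2\approx2.811$, so it holds for all $c\ge1/3$.

### 4.1 The cascade

Fix a finite $R\in(\psi_1,\psi_2]$ and set

$$
d=Rf_1-g_1>0,\qquad b_j=\frac{g_j-Rf_j}{d}\ge0\quad(j\ge2),\qquad B(y)=\sum_{j\ge2}b_jy^j.
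$$

We identify measures with their generating functions, so $B(W)=\sum_jb_jW^{*j}$. On positive counts,

$$
g^W-Rf^W=d\,\bigl(B(W)-W\bigr). \tag{4}
$$

For $a\in[0,1]$, let $T_a$ be the formal power series without constant term that solves

$$
T_a(z)=az+B(T_a(z)). \tag{5}
$$

Its coefficients are $\tau_xa^x\ge0$, where $\tau_1=1$, $\tau_2=b_2$, $\tau_3=b_3+2b_2^2$, and so on. The number $\tau_x$ sums over ordered trees with $x$ leaves, with weight $b_j$ for each vertex having $j$ children.

Write $T_a[n]$ for the mass on $\{1,\dots,n\}$, and use the same notation for other measures. Put

$$
m_R(a)=\sum_{n\ge0}\bigl(1-T_a[n]\bigr)^+,\qquad
a(R)=\min\{a\in[0,1]:m_R(a)\le1/s\}.
$$

The minimum exists because $m_R$ is lower semicontinuous and $m_R(1)=1$.

The *truncated cascade* $W^R$ keeps the lowest unit of mass of $T_{a(R)}$:

$$
W^R[n]=\min\{1,T_{a(R)}[n]\}.
$$

It is a probability law with mean $m_R(a(R))\le1/s$, so $W^R\in\mathcal W$.

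**Lemma 1 (Cheapest masking).** *For finite $R\in(\psi_1,\psi_2]$,*

$$
h(R)=H_{W^R}(R)=G-RD+(Rf_1-g_1)\,a(R).
$$

*Proof.* Let $A(W)=\sum_{x\ge1}(W_x-B(W)_x)^+\in[0,1]$. The signed measure (4) has total mass $G-RD$ and negative part of mass $dA(W)$. Therefore

$$
H_W(R)=G-RD+dA(W).
$$

Fix $W\in\mathcal W$ and write $A=A(W)$. For $n\ge1$,

$$
W[n]\le A+B(W)[n],\qquad T_A[n]=A+B(T_A)[n].
$$

We claim that $W[n]\le T_A[n]$ for all $n$. Both sides vanish at $n=0$. Suppose the claim holds below $n$. For any nonnegative measure $\rho$ on the positive integers,

$$
(W*\rho)[n]=\sum_{y=1}^n\rho_yW[n-y]\le\sum_{y=1}^n\rho_yT_A[n-y]=(T_A*\rho)[n].
$$

Replacing one factor at a time gives $W^{*j}[n]\le T_A^{*j}[n]$ for $j\ge2$. Since $b_j\ge0$, we get $B(W)[n]\le B(T_A)[n]$, which proves the claim. It follows that

$$
1/s\ge\sum_{n\ge0}(1-W[n])\ge m_R(A),
$$

and so $A(W)\ge a(R)$.

Conversely, let $W=W^R$, and let $n^*$ be the first $n$ with $T_{a(R)}[n]\ge1$, possibly infinite. The coefficient $B(W)_x$ depends only on $W_1,\dots,W_{x-1}$. By (5), $B(W)_x=(T_{a(R)})_x\ge W_x$ for $2\le x\le n^*$. Above $n^*$, we have $W_x=0$. Only $x=1$ contributes to $A(W)$, and it contributes $a(R)$. ∎

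At the duplicate yield, no truncation is needed.

**Lemma 2 (Complete masking).** *Let $0\le\alpha<\lambda$ and $0<s<1$ satisfy the masking condition. There is a law $W^*$ with mean $1/s$ and $W_1^*\ge1/2$ such that*

$$
g_x^{W^*}\le R^*f_x^{W^*}\quad(x\ge0),
$$

*with equality for every $x\ge2$. Its second factorial moment is at most $\lambda^2/[s(R^*-\lambda)]$.*

*Proof.* Take $R=R^*$. Summing the coefficients of $B$ gives

$$
1-B(1)=\frac{R^*D-G}{d},\qquad 1-B'(1)=\frac{s(R^*-\lambda)}{d}>0.
$$

In particular $B(1)\le B'(1)/2<1/2$. Put $a=1-B(1)$.

Consider the Galton–Watson process in which an individual has no children with probability $a$ and $j\ge2$ children with probability $b_j$. It is subcritical and has finite offspring variance. Its number of leaves has law $W^*=T_a$, with $W^*_1=a>1/2$.

Differentiating (5) at $z=1$ shows that the mean is

$$
\frac{a}{1-B'(1)}=\frac{R^*D-G}{s(R^*-\lambda)}=\frac1s.
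$$

The last step is the definition of $R^*$. A second differentiation gives the factorial moment $B''(1)s^{-2}/(1-B'(1))$, and $B''(1)\le(\lambda s)^2/d$.

Finally, (4) and (5) show that $g^{W^*}-R^*f^{W^*}=-da\,\delta_1$ on positive counts. At count zero, use $\psi_0<R^*$. ∎

Under $W^*$, all counts of two or more have the same likelihood ratio. A box with a hundred reports is no better a bet than a box with two.

### 4.2 The exact frontier

**Theorem 2 (Worst-case frontier).** *Assume the masking condition. For $0<\ell\le D$,*

$$
\underline V(\ell)=G-\max_{\psi_1\le R\le R^*}\Bigl\{R(D-\ell)-(Rf_1-g_1)\,a(R)\Bigr\}, \tag{6}
$$

*where the second term is zero at $R=\psi_1$. If a maximizer has $R>\psi_1$, the truncated cascade $W^R$ is a worst clique-size law. If $\psi_1$ is a maximizer, all structures have the same limiting value.*

*Proof.* Since $\ell\le D$, the minimum in (3) may be taken over $R\ge\psi_1$. Lemma 2 gives $h(R^*)=0$, so no $R>R^*$ improves on $R^*$. On the remaining interval, substitute Lemma 1 and $h(\psi_1)=G-\psi_1D$. This proves (6).

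For a maximizer $R>\psi_1$, equation (2) gives $\Phi_{W^R}(\ell)\le R\ell+h(R)=\underline V(\ell)$. For the maximizer $\psi_1$, it gives the same inequality for every $W$, including $\delta_1$. ∎

## 5 Follow a duplicate

Let $\hat D$ be the number of distinct boxes named. The *duplicate lottery* opens box $b$ with probability $(C_b-1)^+/(N-\hat D)$. If no report repeats another, it opens any box. The lottery uses none of the model's parameters.

**Proposition 3 (Finite guarantee).** *Fix any clique sizes, with $K$ cliques in total. The duplicate lottery succeeds with probability at least*

$$
\frac{Np-\bigl[1-(1-p)^K\bigr]}{N-\mathbb E\hat D+2}. \tag{7}
$$

*Proof.* Condition on $\theta$ and on the cliques, and order the reports. Let $E_i$ be the event that report $i$ and some earlier report are both correct. Then $\sum_i\mathbf 1_{E_i}=(C_\theta-1)^+$, whose expectation is the numerator of (7). By Jensen's inequality, the success probability is at least

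$$
\sum_i\mathbb E\frac{\mathbf 1_{E_i}}{N-\hat D}\ \ge\ \sum_i\frac{\mathbb P(E_i)}{N-\mathbb E[\hat D\mid E_i]},
$$

where null events are omitted. It suffices to couple the clues conditioned on $E_i$ with the unconditioned clues so that at most two differ.

First make the clue of $i$'s clique correct. If that clique contains an earlier report, this is enough. Otherwise, we must also condition the binomial number $J$ of correct earlier cliques to be positive. Call the conditioned number $J'$. Conditioning on the position of the first success shows that $J'$ lies stochastically between $J$ and $J+1$. The quantile coupling therefore has $J'-J\in\{0,1\}$. When the difference is one, correct a uniformly chosen wrong clue among those cliques.

Each changed clue alters $\hat D$ by at most one. Hence $\mathbb E[\hat D\mid E_i]\ge\mathbb E\hat D-2$. ∎

At copying rate $c$, the bound (7) is $(R^*+o(1))/N$. Under the masking condition, no protocol has a better asymptotic guarantee.

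**Theorem 3 (Value of a small budget).** *In the sparse-evidence limit, let $1\le L=o(N)$. Define $Y=\inf\liminf NV_L/L$, with the infimum over sequences of rate $c$. Then*

$$
R^*\le Y\le e^{\alpha s}\,\frac{\lambda-G}{c},
$$

*and $Y=R^*$ if and only if the masking condition holds. In that case a single sequence of structures satisfies $V_L\le(R^*+o(1))L/N$ uniformly over all budgets $L\ge1$.*

The proof is in Appendix B.

**A wide search space.** Take $M=N^3$, $p=2/N$ and $c=0.1$. Private discovery tends to $0.835$ under every structure.

Under the common cue, false clues almost never coincide by chance. The two highest counts then include the target whenever two independent clues name it. That event has limiting probability $1-2.8e^{-1.8}\approx0.537$.

Under the cascade, about $95\%$ of the sources are not copied at all. Yet $R^*\approx11.65$, so two actions succeed with probability about $23.3/N$. Reaching $0.537$ takes at least $0.046N$ actions.

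**The canonical scaling.** Take $c=1/2$. Under the common cue, $V_1/p\to\infty$, by (1), Proposition 1 and the unboundedness of $\psi_j$. In the worst case, $V_1/p\to R^*/\lambda\approx1.21$. Pooling all reports then improves on one private clue by only about $21\%$.

## 6 Abundant evidence

The cascade also works when the target receives many independent clues.

**Theorem 4 (A finite ceiling).** *Let $N\le M$, $c\in(0,1)$ and $Np\ge1/c$. There is a copying structure that always has $K\ge(1-c)N$ and satisfies*

$$
V_L\le 60\,Lp/c\qquad\text{for every }L\ge1.
$$

*If also $Np\ge2$, $p\le c$ and $N/M\le c$, then every structure that always has $K\ge(1-c)N$ satisfies $V_1\ge p/(7c)$.*

The proof is in Appendix C.

For example, take $M=2N$ and $p=N^{-1/2}$. With independent clues, the target receives about $\sqrt N$ reports and plurality succeeds with probability tending to one. With at most one percent of the reports copied, the structure of Theorem 4 defeats every protocol that uses $o(\sqrt N)$ actions.

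## 7 Formal lineage

**Shared discovery.** The environment, the action-budget frontier and the common cue are due to Nakajima (2026a). Nakajima (2026b) shows, by varying the signal channel, that accuracy and private discovery do not determine the frontier. It also analyzes two agents with a hidden common source. We keep the channel and the limiting number of sources fixed and optimize over all clique structures.

**Robust aggregation.** Arieli et al. (2025) study binary recommendations under adversarial correlation and establish the optimality of a random dictator in large groups. De Oliveira et al. (2021) study decisions that are robust to unknown correlation among sources. Guo and Kong (2024) allow a bounded number of adversarial experts. In our model every report is an honest clue or an exact copy, and the number of copies is limited. That limit is why a random duplicate guarantees more than a random report. Bara (2026) treats the related problem of many artificial agents sharing evidence roots.

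**Convolution inequalities.** Carlen et al. (2021) represent the integrable solutions of $f\ge f*f$ by a positive Catalan series. Dewan (2025) discusses and extends a version with higher convolution powers due to Nakamura and Sawano. Equation (5) is a series of this kind. Lemma 1 adds an optimization: it minimizes the violation of $W\ge B(W)$ subject to a bound on the mean.

**Decoys and duplication.** Planting several plausible alternatives is the standard obstruction in list-decodable learning (Charikar et al., 2017). Bell et al. (2022) use random duplication to conceal multiplicities for differential privacy. Here the duplicates are fixed before the clues are drawn, so a decoy may name the target. This feedback is what requires a cascade.

## 8 Limitations and extensions

Two parameter questions remain. When $\alpha>0$ and the masking condition fails, formula (3) and Theorems 1 and 3 still hold, but we have not solved (3) explicitly below $\ell_0$. In that regime $b_2$ is negative at the relevant multipliers above $\psi_2$, and the induction in Lemma 1 breaks down. We have also not optimized the constants in Theorem 4.

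The model assumes that copies are exact, that cliques form independently of the clues, and that provenance is hidden. The cascade is an extremal construction, and we make no claim that real organizations produce it. All results concern a planner with authority to assign actions. The equal-split market under general copying is a separate problem.

## 9 Conclusion

In a large sparse search, the copying rate determines private discovery, the planner gain and the recovery budget. It does not determine what a small number of coordinated actions can find. One common cue is the most favorable structure, and under the masking condition a branching cascade is the least favorable. An organization that can test most of its distinct proposals loses nothing in the limit by ignoring provenance. One that can test only a few may lose almost all of its chance of discovery.

## Appendix A. Proof of the reduction

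### A Poisson bound

Draw a Poisson$(\nu)$ number $K_0$ of cliques with independent sizes from $W$. Let $S$ be their total size and $C^0$ their report counts. By Poisson splitting, the counts are independent given $\theta$. The target's count has the compound Poisson law $P$ with rate $\nu p$ and jump law $W$. Each other count has the corresponding law $Q$ with rate $\nu q$.

Put $y(x)=NqP_x/Q_x$ on the common support.

**Lemma 3.** *Suppose a protocol observes $C^0$ and one further independent clue $X_0$, and opens at most $L$ boxes. For every $R>0$, its success probability is at most*

$$
p+\frac{RL}{N}+\sum_{x\ge0}\Bigl(P_x-\frac{RQ_x}{Nq}\Bigr)^+. \tag{8}
$$

*Proof.* The event $X_0=\theta$ contributes at most $p$. For $z\ne b$,

$$
\mathbb P(\theta=b,\ C^0=\mathbf x,\ X_0=z)=\frac{y(x_b)}{MN}\,Q^{\otimes M}(\mathbf x).
$$

For any set of at most $L$ boxes, the sum of $y(x_b)$ over the set is at most $LR+\sum_b(y(x_b)-R)^+$. Sum over $\mathbf x$ and the $M$ values of $z$, and use $Mq\le1$. ∎

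Fix $W$ and let $\nu/N\to s$. Then $P\to g^W$ in total variation, and $Q_x/(Nq)\to f^W_x$ for each $x$. For $R>\psi_0$ and $L=\lfloor\ell N\rfloor$, the bound (8) therefore tends to $R\ell+H_W(R)$. By (2) and continuity in $R$, limiting success is at most $\Phi_W(\ell)$.

### Upper bounds

Let $W\in\mathcal W$ and $\nu=(1-\varepsilon_N)sN$. By the law of large numbers, we may let $\varepsilon_N\to0$ slowly enough that $\mathbb P(S\le N)\to1$.

If $S\le N$, keep the Poisson cliques and put any remaining searchers in one more clique, with clue $X_0$. Otherwise use $N$ singletons. This sequence has rate $c$. On the event $S\le N$, the observed counts are a function of $(C^0,X_0)$. Lemma 3 gives $\limsup V_{\lfloor\ell N\rfloor}\le\Phi_W(\ell)$.

Next take any sequence of rate $c$. A planner who is told the cliques effectively sees $K$ independent clues. With probability tending to one, these can be simulated from a Poisson$((s+\varepsilon_N)N)$ number of independent clues, for suitable $\varepsilon_N\to0$. Lemma 3 with $W=\delta_1$ bounds limiting success by $\Phi_{\delta_1}(\ell)$.

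### Lower bounds

By conditioning on the cliques, it suffices to treat deterministic size lists with $K/N\to s$. Their empirical laws are tight, so pass to a subsequence on which they converge to some $W$. Fatou's lemma gives $W\in\mathcal W$.

The number of cliques naming the target is Binomial$(K,p)$. Given that number, their sizes are a uniform sample without replacement. Hence $C_\theta$ converges in law to $g^W$.

Let $n_x$ be the number of boxes with count $x\ge1$. The same calculation for a false box gives $\mathbb En_x/N\to f_x^W$. Changing one clue changes $n_x$ by at most two, so the Efron–Stein inequality gives variance $O(N)$. Thus $\hat f_x=n_x/N\to f_x^W$ in probability. Likewise $\hat D/N\to D$.

If $\ell>D$, open all named boxes when the budget allows, and fill the remaining slots at random. Success tends to $G+\psi_0(\ell-D)=\Phi_W(\ell)$.

If $\ell\le D$, fix an integer $n$. We have $f_x^W=f_1W_x$ plus a polynomial in $W_1,\dots,W_{x-1}$. Solving recursively shows that $(g_1^W,\dots,g_n^W)$ is a polynomial function of $(f_1^W,\dots,f_n^W)$, with coefficients depending only on $(\alpha,\lambda,c)$. Apply this function to $\hat f$ and call the result $\hat g$.

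The protocol chooses $\phi\in[0,1]^n$ to maximize

$$
\sum_{x=1}^n\phi_x\hat g_x-n^{-2}\sum_{x=1}^n\phi_x^2
\quad\text{subject to}\quad
\sum_{x=1}^n\phi_x\hat f_x\le\frac{\lfloor\ell N\rfloor-n}{N}.
$$

It opens $\lceil\phi_xn_x\rceil$ uniformly chosen boxes of count $x$, which respects the budget.

The objective is strictly concave and $\phi=0$ is strictly feasible. By the maximum theorem, the maximizer is continuous in the data. It therefore converges in probability to the deterministic maximizer $\phi^\infty$ for $(f^W,g^W,\ell)$. Limiting success is at least $\sum_{x\le n}\phi^\infty_xg_x^W$.

The quadratic penalty costs at most $1/n$. Ignoring counts above $n$ costs at most $\lambda/n$, because $g^W$ has mean at most $\lambda$. Limiting success is thus at least $\Phi_W(\ell)-(\lambda+1)/n$.

The protocol does not use $W$, and $n$ is arbitrary. Together with the upper bounds, this proves parts 2 and 3; the last equality in (3) exchanges two minima. For the common cue, every subsequential limit is $\delta_1$, which proves part 1. ∎

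## Appendix B. Proof of the small-budget theorem

### Lower bound and necessity of masking

Let $W\in\mathcal W$ have mean $u/s$, so that $s\le u\le1$. Then

$$
\sum_{x\ge1}(x-1)g_x^W=\lambda u-G>0,\qquad \sum_{x\ge1}(x-1)f_x^W=u-D.
$$

By the definition of $R^*$,

$$
\sum_{x\ge1}(x-1)\bigl(g_x^W-R^*f_x^W\bigr)=(R^*-\lambda)(1-u)\ge0. \tag{9}
$$

If $H_W(R)=0$, then $0<\lambda u-G\le R(u-D)$, and (9) forces $R\ge R^*$. Hence $h(R)>0$ for every $R<R^*$.

Now suppose $R^*>\psi_2$, so that $\alpha>0$, and suppose $H_W(R^*)=0$. Every term in (9) is nonpositive, so every term is zero. Let $x_0$ be the smallest size in the support of $W$. At count $x=2x_0$, only one or two cliques can contribute, and $f_x^W>0$. Hence $g_x^W\le\psi_2f_x^W<R^*f_x^W$, a contradiction. Thus $h(R^*)>0$. By continuity, $h(R)>0$ for some $R>R^*$.

Whenever $R>0$ and $h(R)>0$, formula (3) and the monotonicity of $h$ give

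$$
\underline V(\ell)\ge\min\{R\ell,h(R)\}=R\ell
$$

for small $\ell$. Applying (1) with $L'=\lfloor\ell N\rfloor$ yields $Y\ge R$. This proves $Y\ge R^*$, with strict inequality when masking fails.

### Upper bounds

The additive term $p$ in Lemma 3 is too large when $L$ is bounded. We remove it by conditioning on the total size, as in the standard construction of Gibbs partitions.

**Lemma 4.** *Let $\nu/N\to s$. Suppose the laws $W^{(N)}$ have mean exactly $N/\nu$, mass at least $1/2$ at one, and bounded second moments. Suppose also that $y(x)\le R_N$ for all $x$, where $R_N\to R\in(0,\infty)$. Then the Poisson cliques conditioned on $S=N$ form a sequence of rate $c$ with $V_L\le(R+o(1))L/N$, uniformly in $L\ge1$.*

*Proof.* Write $S=S_1+S'$, where $S_1$ counts the singleton cliques. The two terms are independent, $S_1$ is Poisson with mean of order $N$, and $\operatorname{Var}S'=O(N)$.

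With probability at least $1/2$, $S'$ is within $O(\sqrt N)$ of its mean. Since $\mathbb ES=N$, the integer $N-S'$ is then within $O(\sqrt N)$ of $\mathbb ES_1$. Stirling's formula gives $\mathbb P(S=N)=\Omega(N^{-1/2})$.

Exponentially unlikely events therefore remain exponentially unlikely after conditioning. In particular, $K/N\to s$ in probability. The conditioning involves only clique sizes, so the result is a copying structure.

The event $S=N$ is also determined by the counts. It therefore leaves the posterior unchanged:

$$
\mathbb P(\theta=b\mid C)=\frac{y(C_b)}{\sum_{b'}y(C_{b'})}.
$$

Before conditioning, and given $\theta$, the terms of $Z=\sum_{b\ne\theta}y(C_b)$ are independent and lie in $[0,R_N]$. Their total mean is $(M-1)Nq=N(1-p)$. The Chernoff bound gives

$$
\mathbb P\bigl(Z\le(1-\varepsilon)N(1-p)\bigr)\le\exp\Bigl(-\frac{\varepsilon^2N(1-p)}{2R_N}\Bigr).
$$

Outside this event, any $L$ boxes have posterior mass at most $LR_N/[(1-\varepsilon)N(1-p)]$. After conditioning, the event has probability $o(1/N)$. Let $\varepsilon\downarrow0$. ∎

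Write $\alpha_N=Nq$, $\lambda_N=Np$ and $\nu=s_NN$. Then $P$ and $Q/(Nq)$ are exactly $g^W$ and $f^W$ for the parameters $(\alpha_N,\lambda_N,s_N)$.

Suppose the masking condition holds in the limit. We can choose $s_N\to s$ so that it holds for these finite parameters at all large $N$. If the limiting inequality is strict, take $s_N=s$. In the equality case, let $s_N$ approach $s$ slowly from below and use the strict monotonicity shown in Section 4. Lemma 2 now supplies laws satisfying Lemma 4 with $R=R^*$.

For the general upper bound, take $s_N=s$ and apply Lemma 2 with parameters $(0,\lambda_N,s)$. With $G_N=1-e^{-\lambda_Ns}$, the resulting law satisfies

$$
P_x\le\frac{\lambda_N-G_N}{c}\,sW_x,\qquad \frac{Q_x}{Nq}\ge e^{-\alpha_Ns}sW_x\qquad(x\ge1).
$$

Also $y(0)\le\alpha_N<\lambda_N<(\lambda_N-G_N)/c$. Lemma 4 applies with $R=e^{\alpha s}(\lambda-G)/c$. ∎

## Appendix C. Proof of the finite ceiling

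Set

$$
\nu=(1-2c/3)N,\qquad m=\frac{1-c/3}{1-2c/3}\in(1,2),\qquad \mu=\nu p.
$$

Then $\nu m=(1-c/3)N$ and $\nu(m-1)=cN/3$.

Apply Lemma 2 with $(\alpha,\lambda,s)=(0,\mu m,1/m)$. It gives a law $W$ of mean $m$ such that, for $x\ge1$,

$$
P_x\le\rho W_x,\qquad \rho=\frac{m\mu-(1-e^{-\mu})}{m-1}\le\frac{3\nu p}{c}.
$$

Its second factorial moment is at most

$$
\frac{\mu^2m^2(m-1)}{\mu-1+e^{-\mu}}\le(\mu+2)m^2(m-1).
$$

This uses $\mu-2+(\mu+2)e^{-\mu}\ge0$, which holds because the left side vanishes at zero and is increasing.

Draw Poisson$(\nu)$ cliques from $W$. If $K_0\ge(1-c)N$ and $S\le N$, keep them and put any remaining searchers in one more clique. Otherwise use $N$ singletons. In both cases $K\ge(1-c)N$.

Using $m\le2$, $\mu m\le Np$ and $cNp\ge1$, we have

$$
\operatorname{Var}S\le N+(2Np+8)\frac{cN}{3}\le\frac{13}{3}cN^2p.
$$

Each failure requires a deviation of at least $cN/3$ from the mean. Chebyshev's inequality gives

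$$
\mathbb P(S>N)\le\frac{39p}{c},\qquad
\mathbb P\bigl(K_0<(1-c)N\bigr)\le\frac{9}{c^2N}\le\frac{9p}{c}.
$$

Since $\nu q\le1$, we have $Q_x\ge e^{-1}\nu qW_x$ for $x\ge1$. Also $P_0\le Q_0$. The sum in (8) therefore vanishes at $R=3eNp/c$. Adding the failure probabilities gives

$$
V_L\le p+\frac{3eLp}{c}+\frac{48p}{c}\le\frac{60Lp}{c}.
$$

For the lower bound, condition on the clique sizes and apply Proposition 3. Since $Np\ge2$, the numerator of (7) is at least $Np/2$. Counting wrong clues and subtracting coinciding wrong pairs gives

$$
\mathbb E\hat D\ge K(1-p)-\binom K2(M-1)q^2\ge K-Np-\frac{N^2}{2M}.
$$

The assumptions give $N-K\le cN$, $2\le Np\le cN$ and $N^2/M\le cN$. The denominator of (7) is thus at most $7cN/2$, and $V_1\ge p/(7c)$. ∎

## Appendix D. Status of claims

**Proved for finite environments.** Propositions 2 and 3, and Theorem 4 under its stated inequalities.

**Proved in the sparse-evidence limit.** Proposition 1 and Theorems 1 and 3 hold for all $0\le\alpha<1$, $\lambda>\alpha$ and $0<c<1$. Theorem 2 also assumes the masking condition.

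**Numerical values.** All decimals are rounded evaluations of formulas in the text. No claim depends on simulation.
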